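# Losing to Win: The Price of Monotone Certificates for Low-Rank LLM Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Bradley–Terry models can certify rankings of $M$ language models on $T$ tasks, at score margin $\Delta$, from about $(T+M)/\Delta^2$ comparisons. We ask whether this can be done *monotonically*, so that losing a comparison never improves a model's certified standing. Under near-uniform sampling it cannot. For every rank $r\ge2$, monotone certification needs $TM/\Delta^2$ comparisons, as many as fitting each task separately. Under any much cheaper procedure, some model can earn a false top-$K$ certificate by underperforming on other tasks. If the platform chooses the comparisons, the monotone sample complexity is $(T+M\min\{T,\Delta^{-(r-2)/2}\})/\Delta^2$. Both rates are tight up to logarithms. We also identify the modulus of continuity that governs each individual task. For interior tasks, we find the exact efficiency bound for monotone score-gap inference and attain it with a procedure that is monotone at every sample size.

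*Keywords:* Large language model evaluation; pairwise comparisons; low-rank models; monotonicity; efficiency bounds.

## 1 Introduction

Preference platforms increasingly publish one leaderboard per task, although few votes are cast on any single task. Li, Simchi-Levi and Sun (2026a), henceforth LSS, address this scarcity by assuming that the task-by-model score matrix has low rank. They obtain entrywise accuracy from a nearly linear number of comparisons, efficient estimators of score gaps, and certificates of top-$K$ membership.

The models on a leaderboard belong to interested parties. A provider cannot win a comparison at will, but it can lose one by returning a poor answer. A published certificate should therefore never reward a loss. Single-task Bradley–Terry scores have this property, but sharing information across tasks can destroy it. Suppose ability on a mixed task is the sum of mathematical and writing ability. Then mixed-task results minus writing results estimate mathematical ability, and a model that loses on writing looks better at mathematics.

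This example concerns one estimator. Our question is how much of the low-rank gain is available to *any* procedure that never rewards a loss. The answer depends on how well the target task can be written as a *nonnegative* combination of tasks. We make three contributions.

- **Task-by-task resolution.** A one-sided modulus of continuity limits every monotone certificate on every instance. A leave-two-out algorithm reaches this limit, up to logarithms and the usual entrywise error, when $T\lesssim M$ or the tasks share a general ability factor.

- **An exact monotone efficiency bound.** For interior tasks, the efficient variance of LSS is replaced by a variance $V_+$ defined through nonnegative least squares. We prove the corresponding power envelope and attain it.

- **Sample complexity of the whole leaderboard.** Under passive sampling, monotonicity removes the entire worst-case benefit of low rank. Adaptive sampling restores it at rank two. At higher rank, the cost per model has the nonparametric order $\Delta^{-(r+2)/2}$ until it reaches $T/\Delta^2$.

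### 1.1 Related work and positioning

**Low-rank evaluation and leaderboard manipulation.** LSS and Li, Simchi-Levi and Sun (2026b) develop the unconstrained efficiency theory. We use the entrywise theorem of LSS for a pilot estimate. Work on manipulation has considered cloned models (Hays et al., 2026), strategic votes and prompts (Fleisig et al., 2026), and corruption budgets (Khosravi and Huo, 2026). Our manipulator can only make its own model worse.

**Monotone scoring.** The basic paradox is known. Hooker et al. (2009) show that a correct answer can lower an ability estimate in multidimensional item response theory; see also Finkelman et al. (2010). Fageot et al. (2024) prove monotonicity of generalized Bradley–Terry scores. Closest to our question, Fageot et al. (2025) show that features can break monotonicity, and give conditions on known embeddings under which a regularized estimator keeps it. These results concern particular estimators. We prove lower bounds for all monotone procedures and match them with the embeddings unknown. To our knowledge, these rates and the efficiency bound are new.

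**Borrowed tools.** Moduli of continuity come from Donoho and Liu (1991), and the adaptive change of measure is standard in bandit theory (Kaufmann et al., 2016). Moitra et al. (2016) show that one-sided perturbations can shift a statistical threshold. Minimum-variance nonnegative weights appear in Zubizarreta (2015), and the limited accuracy of positive operators goes back to Korovkin (1960). Our reference groups resemble the partition mechanisms of Alon et al. (2011). Our choice of anchor tasks uses the convex approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975).

## 2 Problem Setup

Let $\Theta\in\mathbb R^{T\times M}$ be the score matrix, identified with its row-centered version. The class $\mathcal P=\mathcal P(B,\gamma)$ consists of matrices with
$$\operatorname{rank}\Theta=r,\qquad \|\Theta\|_\infty\le B,\qquad \sigma_r(\Theta)\ge\gamma\sqrt{TM}.$$
Up to constants, these are the assumptions of LSS, since they imply incoherence and a bounded condition number. For statements about individual instances, we require validity on the larger class $\mathcal P'=\mathcal P(B+1,\gamma/2)$.

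Write $\mathcal U\subset\mathbb R^T$ for the column space of $\Theta$. Set $d=\max(T,M)$ and $\|v\|_T^2=T^{-1}\sum_sv_s^2$, and let $v_+$ be the coordinatewise positive part. Constants $c,C$ depend only on $r,B,\gamma$ and the design constants below. Throughout, $T$ and $M$ exceed such a constant.

**Observation model.** A *cell* $(s,u,w)$ is a task and a pair of models. Each cell holds a sequence of independent outcomes, in which $u$ wins with probability $\sigma(\Theta_{su}-\Theta_{sw})$, where $\sigma(x)=(1+e^{-x})^{-1}$. Together these sequences form the outcome table $Y$. A procedure has a random seed and reads at most $n$ entries.

**Sampling design.** An *adaptive* procedure chooses which entries to read. In the *passive* design of LSS, the seed draws $n$ cells independently from a law $p$ with $c_0\le TM^2p(s,u,w)\le C_0$. Each draw reveals the next unread entry of its cell.

**Ranking targets.** A pair certificate $\phi_t(m,m')=1$ asserts that $\Theta_{tm}>\Theta_{tm'}$, while $\phi_t(m,m')=0$ asserts nothing. As in LSS, pair certificates give the rank interval
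$$\Big[\,1+\sum_{u\neq m}\phi_t(u,m),\ \ M-\sum_{u\ne m}\phi_t(m,u)\Big].$$
A *verdict* $D_t(m)\in\{-1,0,1\}$ means certified non-top-$K$, unresolved, or certified top-$K$. An interval $[l,h]$ yields the verdict $\mathbf 1\{h\le K\}-\mathbf 1\{l>K\}$.

**Monotonicity.** Write $Y\preceq_mY'$ if $Y'$ is obtained by changing some losses of $m$ into wins. A verdict $D_t(m)$ is *monotone* if, for every seed, it is nondecreasing along $\preceq_m$. A statistic for the ordered pair $(m,m')$ is monotone if it is nondecreasing along $\preceq_m$ and nonincreasing along $\preceq_{m'}$. With monotone pair certificates, a loss never improves either end of the loser's rank interval, so the verdicts are monotone too.

## 3 Monotone Certification on a Given Task

### 3.1 A one-sided modulus

Define
$$\omega_t(\xi)=\max\{v_t:\ v\in\mathcal U,\ \|v\|_\infty\le1,\ \|v_+\|_T\le\xi\}.$$
To certify that $m$ is good at task $t$, a procedure must rule out ability profiles $\Theta_{\cdot m}-v$ with $v_t$ large. A general procedure can do so by noticing that $m$ performs worse than such a profile predicts on some other task. A monotone procedure can use only the tasks where $m$ performs better. This is why the constraint involves $v_+$.

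The function $\omega_t$ is concave and nondecreasing, with $\omega_t(\xi)\le\sqrt T\,\xi$. With $v$ in place of $v_+$, it would be $O(\xi)$.

### 3.2 Leave-two-out certification

Outcomes of $m$ must not affect the estimated task vectors, because that effect has no definite sign. We therefore estimate these vectors without the two models being compared.

Lemma S.2 supplies a constant $\rho\ge1$ bounding the factor rows, and a bound
$$\varepsilon=C_1\sqrt{d\log^{c_1}n/n},\qquad C_1,c_1\ge1,$$
on their estimation errors. Put $\tau=4\rho\varepsilon$, $\xi_n=\sqrt{M\log n/n}$ and $\Lambda=C\log n$. Fix a $1/n$-net $\mathcal N$ of the radius-$\rho$ ball in $\mathbb R^r$, with $|\mathcal N|\le(Cn)^r$.

**Algorithm 1 (certificates for $m$ against $m'$).**

1. Let $R=[M]\setminus\{m,m'\}$. Among the first $\lfloor n/\log n\rfloor$ comparisons, apply the LSS estimator to those inside $R$. Factor the result as $\hat A\hat L^\top$ with $\hat L^\top\hat L=|R|I$. Denote the rows by $\hat a_s$ and $\hat\ell_w$.
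2. List the remaining comparisons of $m$ against $R$ as $(s_i,w_i,Z_i)$, with $Z_i=1$ if $m$ won. For $x,y\in\mathcal N$, put $f^{xy}_s=(\hat a_s^\top(y-x)-2\tau)_+$. Discard $x$ if, for some $y$,
$$\sum_if^{xy}_{s_i}\Big\{Z_i-\sigma\big(\hat a_{s_i}^\top(x-\hat\ell_{w_i})+\tau\big)\Big\}>\Big(\Lambda\sum_i(f^{xy}_{s_i})^2\Big)^{1/2}.\tag{1}$$
Let $\mathcal X$ be the set of survivors.
3. Obtain $\mathcal X'$ in the same way for $m'$, replacing $\hat a_s$ by $-\hat a_s$ and wins by losses.
4. Set $\phi_t(m,m')=1$ if $\hat a_t^\top(x-x')>\tau$ for all $(x,x')\in\mathcal X\times\mathcal X'$.

We say that $\Theta$ has a *general factor* if some $g\in\mathcal U$ has all coordinates in $[g_0,1]$, for a fixed $g_0>0$. Constants may then depend on $g_0$.

**Theorem 3.1 (Task-wise monotone resolution).** *Consider the passive design, and write $\psi=\Theta_{tm}-\Theta_{tm'}$.*

*(a) Let $\phi_t(m,m')$ be monotone, and suppose it equals one with probability at most $\alpha$ at every matrix in $\mathcal P'$ with $\psi\le0$. If $\Theta\in\mathcal P$ and $\psi\le\omega_t(b\sqrt{M/n})$ for some $b>0$, then*
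$$\Pr\nolimits_\Theta\{\phi_t(m,m')=1\}\le\alpha+Cb.$$

*(b) Algorithm 1 is monotone. If $\Theta\in\mathcal P'$ and $n\ge Cd\log^{C}n$, then with probability at least $1-1/n$ it issues no false certificate, and it certifies every triple $(t,m,m')$ with*
$$\psi>C\big[\varepsilon+\min\{\omega_t(\varepsilon),\sqrt T\,\xi_n\}\big].$$
*If $\Theta$ has a general factor, then $\psi>C\{\varepsilon+\omega_t(\xi_n)\}$ suffices.*

By concavity, the two parts match up to logarithms and the additive error $\varepsilon$ whenever $T\lesssim M$ or there is a general factor. If both hold, then $\omega_t(\xi)\ge g_0\xi$ for $\xi\le1$ absorbs the additive error. The resolution of task $t$ is then $\omega_t(\sqrt{M/n})$ up to logarithms.

## 4 Efficient Monotone Score-Gap Inference

### 4.1 The monotone variance bound

Fix $(t,m,m')$ and $R=[M]\setminus\{m,m'\}$. Write $\Theta_{su}-\Theta_{sw}=a_s^\top(\ell_u-\ell_w)$ with $a_s,\ell_u\in\mathbb R^r$. The information in a cell is
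$$\lambda(s,u,w)=p(s,u,w)\,\sigma'(\Theta_{su}-\Theta_{sw}).$$
Set
$$\kappa_{su}=\sum_{w\in R}\lambda(s,u,w),\qquad J=\sum_{\{u,w\}\subset R}\lambda(t,u,w)(\ell_u-\ell_w)(\ell_u-\ell_w)^\top.$$
The cost of learning the task vector is $V^0=(\ell_m-\ell_{m'})^\top J^{-1}(\ell_m-\ell_{m'})$. For $u\in\{m,m'\}$, define
$$V_u^+=\min\Big\{\sum_s\frac{q_s^2}{\kappa_{su}}:\ \sum_sq_sa_s=a_t,\ q\ge0\Big\},\qquad V_+=V^0+V_m^++V_{m'}^+.\tag{2}$$
Let $V_u$ be the same minimum without the constraint $q\ge0$. None of these variances depends on the factorization.

We call the target *$\beta$-regular* if $V_+\ge\beta M$ and
$$v_t+\beta\|v\|_T\le\beta^{-1}\|v_+\|_T\quad\text{for all }v\in\mathcal U.\tag{3}$$
The first condition plays the role of the alignment condition of LSS. The second says that $a_t$ lies well inside the cone generated by the task vectors.

### 4.2 A monotone one-step algorithm

The optimal weights depend on $\ell_m$ and $\ell_{m'}$, and plugging in estimates of these vectors could break monotonicity. We instead compute a one-step bound for each surviving candidate and report the smallest.

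Orient each cell so that $m$, and then $m'$, precede the members of $R$. Let $(X_i,Y_i)$ be the $n_1$ comparisons outside the pilot block, where $X_i$ is the cell and $Y_i=1$ if its first model won. Put $z=\Phi^{-1}(1-\alpha)$.

**Algorithm 2 (monotone lower confidence bound).**

1. Run steps 1–3 of Algorithm 1.
2. For each $(x,x')\in\mathcal N^2$, complete the pilot factorization by taking $x,x'$ as the vectors of $m,m'$. Compute its logits $\tilde\eta$, gap $\tilde\psi$, variance $\tilde V_+$, and the cell weights $\tilde h$ of Appendix S.3. Set
$$S(x,x')=\tilde\psi+\frac1{n_1}\sum_i\tilde h(X_i)\{Y_i-\sigma(\tilde\eta(X_i))\}-z\sqrt{\tilde V_+/n_1}.$$
Set $S=-\infty$ if the candidate is not $\beta/2$-regular or a quantity is undefined.
3. Return the following, with $\min\emptyset=+\infty$:
$$\underline\psi=\min_{(x,x')\in\mathcal X\times\mathcal X'}\max\{S(x,x'),\ \hat a_t^\top(x-x')-2\tau\}.$$

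**Theorem 4.1 (Monotone efficiency).** *Suppose the passive design is known, $T\asymp M\to\infty$, $n\ge M\log^Cn$ and $\log n=o(M)$. Fix $\alpha\in(0,1)$ and $\beta>0$.*

*(a) On $\mathcal P'$, the efficient variance of LSS satisfies*
$$V_{\rm eff}=V^0+V_m+V_{m'}+O(\sqrt M).$$

*(b) Let $\phi$ be monotone, with asymptotic level $\alpha$ uniformly over $\{\Theta\in\mathcal P':\psi\le0\}$. Along any $\beta$-regular sequence in $\mathcal P$ with $\psi\sqrt{n/V_+}\to b\in(0,\infty)$,*
$$\limsup\Pr(\phi=1)\le\Phi(b-z).$$

*(c) The bound $\underline\psi$ is monotone for every $n$, and $\liminf\inf_{\mathcal P'}\Pr(\underline\psi\le\psi)\ge1-\alpha$. Along $\beta$-regular sequences in $\mathcal P'$,*
$$\sqrt{n/V_+}\,(\underline\psi-\psi)\Rightarrow N(-z,1).$$
*Hence $\mathbf 1\{\underline\psi>0\}$ attains the bound in (b).*

Taking $\alpha=1/2$ gives a monotone, asymptotically normal estimator with variance $V_+/n$. Monotonicity leaves the task-side variance unchanged and raises each model-side variance from $V_u$ to $V_u^+$.

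## 5 Simultaneous Top-$K$ Certification

The $K$-gap of a task is the difference between its $K$-th and $(K+1)$-st scores. A procedure *resolves margin $\Delta$* if, at every $\Theta\in\mathcal P$, the following holds with probability at least $0.9$: no verdict is false, and every verdict is resolved on every task whose $K$-gap is at least $\Delta$.

An adaptive platform can concentrate its comparisons on *anchor* tasks whose nonnegative combinations approximate all the others. Let $\epsilon=c\Delta$ for a small constant $c$.

**Algorithm 3 (anchor sampling).** Assign each model independently and uniformly to one of three groups. Carry out steps 1–4 for each group $R$ with $|R|\ge M/4$.

1. From uniform comparisons inside $R$, estimate the task vectors to accuracy $\epsilon$, as in Algorithm 1. Project them onto the radius-$\rho$ ball.
2. Apply Lemma S.3 to these vectors to obtain anchors $\mathcal A$ and weights $q_{ts}\ge0$.
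3. Fix $w_0\in R$. For $u\notin R$ and $s\in\mathcal A$, read the first $\lceil C\epsilon^{-2}\log(TM)\rceil$ outcomes in cell $(s,u,w_0)$. Let $\hat\eta_{su}$ be the logit of $u$'s win frequency, clipped to $[-2B,2B]$.
4. Set $\hat\theta^R_{tu}=\sum_{s\in\mathcal A}q_{ts}\hat\eta_{su}$.

For each pair $(m,m')$, use the first such group that contains neither model, if there is one. Certify the pair on task $t$ if $\hat\theta^R_{tm}-\hat\theta^R_{tm'}>\Delta/2$.

**Theorem 5.1 (Sample complexity).** *Let $r\ge2$, $B\ge6$, $1\le K<M$ and $0<\Delta\le1/4$, and let $\gamma$ be at most a constant $\gamma_0(r)>0$. Up to factors polylogarithmic in $TM/\Delta$, the least $n$ at which margin $\Delta$ can be resolved is as follows.*

| | Passive | Adaptive |
|---|---|---|
| Arbitrary verdicts | $(T+M)/\Delta^2$ | $(T+M)/\Delta^2$ |
| Monotone verdicts | $TM/\Delta^2$ | $\big(T+M\min\{T,\Delta^{-(r-2)/2}\}\big)/\Delta^2$ |

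*The lower bounds hold without logarithmic factors.*

The upper bound in the first row follows from LSS. The second row gives the price of monotonicity. For passive procedures that do not pay this price, the failure of monotonicity can be turned into a false certificate.

**Proposition 5.2 (Losing to win).** *In the setting of Theorem 5.1, let $K\le M/2$. There are $\Theta'\in\mathcal P$, a task $t$, and a model $m$ of rank at least $K+M/4$ on $t$ with the following property. By lowering its own scores on tasks other than $t$, model $m$ obtains a top-$K$ certificate on $t$ with probability at least*
$$0.9-C\Delta\sqrt{n/(TM)}$$
*from every passive procedure that resolves margin $\Delta$.*

Without this manipulation, the probability is at most $0.1$. The proposition applies, in particular, to certificates obtained by thresholding the LSS estimator at its nearly linear sample size.

## 6 Examples and Scope

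**Opposed tasks.** Suppose the task vectors come in pairs $\pm a$ and the design is uniform. Then $\|v_+\|_T=\|v\|_T/\sqrt2$ on $\mathcal U$, so (3) holds for every task. Paired tasks also have equal $\kappa_{su}$, and the dual formula (S3) gives $V_u^+=2V_u$. Monotonicity exactly doubles the model-side variance.

**Extreme tasks.** Suppose $a_t$ is not a nonnegative combination of the other task vectors. Farkas' lemma gives a $v\in\mathcal U$ that is positive only at $t$, so $\omega_t(\xi)=\sqrt T\xi$ for small $\xi$. Such tasks exist in every instance that has a general factor and no two proportional task vectors: they are the extreme rays of a pointed cone.

**Two skills mixed evenly.** Let $a_s=(1,s/T)$ and $x=\min(t,T+1-t)/T$. For $\xi\le1$,
$$\omega_t(\xi)\asymp\min\{\xi^{2/3},\ \xi/\sqrt x\}.$$
For the upper bound, take an affine sequence with $\|v\|_\infty\le1$ and $v_t=h>0$. It is at least $h$ on one side of $t$, and at least $h/2$ within $h(T-1)/4$ steps of $t$. Hence $\|v_+\|_T^2\ge\max(xh^2,ch^3)$.

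For the lower bound, assume $x=t/T$ by symmetry. Let $h$ be half the displayed minimum and take $v_s=h\{1-s/(2T\max(x,h))\}$. This vector is feasible and has $v_t\ge h/2$.

Thus, when $T\asymp M$, central tasks are resolved at rate $\sqrt{M/n}$, up to logarithms. The end tasks are resolved only at rate $\min\{(M/n)^{1/3},\sqrt{TM/n}\}$.

**Scope.** Our guarantees concern the effect of a model's own outcomes on its own certificates. We do not treat coalitions or construct a monotone total order. The exact constant is proved only for regular targets. The algorithms take polynomial time for fixed $r$, but we have not tested them on data.

# Supplementary Material

Appendix S.1 collects the common tools. Appendices S.2 and S.3 prove Theorems 3.1 and 4.1. Appendix S.4 proves Theorem 5.1 and Proposition 5.2.

## S.1 Change of measure and the pilot estimate

We use one result from LSS.

**Pilot theorem** (LSS, Theorem 3.1, as restated in their supplement). *Fix $a>0$ and the class and design constants. There are $C,c$ and a row-centered estimator $\hat\Theta$ of rank at most $r$ such that, from $N\ge Cd\log^cN$ passive comparisons,*
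$$\|\hat\Theta-\Theta\|_\infty\le C\sqrt{d\log^cN/N}$$
*with probability at least $1-N^{-a}$.*

Let $N_{sm}$ count the comparisons read on task $s$ that involve $m$. Let $P_\Theta$ be the law of the seed and the entries read.

**Lemma S.1.** *Let $\Theta$ be any score matrix and $v\in\mathbb R^T$.*

*(i) If an event $E$ is nondecreasing along $\preceq_m$, then $P_{\Theta-v_+e_m^\top}(E)\le P_{\Theta-ve_m^\top}(E)$. If it is nonincreasing, then $P_{\Theta+v_+e_m^\top}(E)\le P_{\Theta+ve_m^\top}(E)$.*

*(ii) For every procedure, $\mathrm{KL}(P_\Theta\|P_{\Theta+ve_m^\top})\le\frac18\sum_sv_s^2\,\mathbb E_\Theta N_{sm}$.*

*Proof.* Generate each entry by thresholding its own uniform variable. Lowering column $m$ then moves the table down along $\preceq_m$. Since $v_+\ge v$, this proves (i).

Because $\sigma'\le1/4$, Bernoulli laws with logits $\eta,\eta'$ have divergence at most $(\eta-\eta')^2/8$. The chain rule gives (ii). ∎

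For $R\subset[M]$, put
$$\theta_u=\Theta_{\cdot u}-|R|^{-1}\sum_{w\in R}\Theta_{\cdot w},\qquad \Theta_R=(\theta_u)_{u\in R}.$$
Call $R$ *good* if $|R|\ge M/4$ and $\sigma_r(\Theta_R)\ge\sigma_r(\Theta)/2$. Every $R=[M]\setminus\{m,m'\}$ is good, because $\|\Theta\Theta^\top-\Theta_R\Theta_R^\top\|_{\rm op}\le CT$ and $M$ is large.

A *frame* is a pair $(A,L)$, with rows $a_s,\ell_u\in\mathbb R^r$, such that
$$\|a_s\|,\|\ell_u\|\le\rho,\qquad A^\top A\succeq cTI,\qquad L_R^\top L_R\succeq cMI,\qquad \mathbf 1^\top L_R=0.\tag{S1}$$
It *represents* $\Theta$ if $\theta_u=A\ell_u$ for all $u\in[M]$. In that case $A$ has column space $\mathcal U$.

**Lemma S.2.** *Let $\Theta\in\mathcal P'$ and let $R$ be good. Suppose $\hat\Theta=\hat A\hat L^\top$ is row-centered, $\hat L^\top\hat L=|R|I_r$, and $\|\hat\Theta-\Theta_R\|_\infty\le\epsilon\le c$. Then $(\hat A,\hat L)$ satisfies (S1). Moreover, some frame representing $\Theta$ has $\|\hat a_s-a_s\|\le\epsilon$ for all $s$ and $\|\hat\ell_w-\ell_w\|\le C\epsilon$ for all $w\in R$.*

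*Proof.* We have $\hat A=\hat\Theta\hat L/|R|$. Define $A=\Theta_R\hat L/|R|$, so that $\|\hat a_s-a_s\|\le\epsilon$ and $\|a_s\|\le C$. Weyl's inequality gives $\sigma_r(\hat A)=\sigma_r(\hat\Theta)/\sqrt{|R|}\ge c\sqrt T$, and then $\sigma_r(A)\ge c\sqrt T$.

Thus the columns of $A$ span $\mathcal U$, and $\theta_u=A\ell_u$ with $\|\ell_u\|\le C$. For $w\in R$,
$$\hat A(\hat\ell_w-\ell_w)=(\hat\Theta_{\cdot w}-\theta_w)+(A-\hat A)\ell_w$$
has norm at most $C\epsilon\sqrt T$. This bounds $\hat\ell_w-\ell_w$ and gives $L_R^\top L_R=|R|(I+O(\epsilon))$. Both model factors are centered because $\hat\Theta$ and $\Theta_R$ are. ∎

## S.2 Proof of Theorem 3.1

**Step 1: lower bound.** Let $v$ attain $\omega_t(b\sqrt{M/n})$. The centered version of $\Theta-ve_m^\top$ has columns in $\mathcal U$ and entries bounded by $B+1$. Its $r$-th singular value is at least $\gamma\sqrt{TM}-\sqrt T$. It therefore belongs to $\mathcal P'$, and its gap is $\psi-v_t\le0$.

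By Lemma S.1(i), $P_{\Theta-v_+e_m^\top}(\phi=1)\le\alpha$. Since $\mathbb EN_{sm}\le C_0n/(TM)$, part (ii) bounds the divergence from $P_\Theta$ by $C_0b^2/8$. Pinsker's inequality proves (a).

**Step 2: monotonicity.** The pilot uses no outcome of $m$ or $m'$, and the weights in (1) are nonnegative. Extra wins of $m$ can only shrink $\mathcal X$, and they leave $\mathcal X'$ unchanged. Extra losses of $m'$ act in the same way on $\mathcal X'$. Shrinking either set can only turn the certificate on.

**Step 3: concentration.** Fix $(m,m')$. Except with exponentially small probability, at least half of the pilot block lies inside $R$. Given their number, these comparisons form a passive sample from $\Theta_R$. The pilot theorem and Lemma S.2 then give a frame with row errors at most $\varepsilon$, with probability at least $1-n^{-4}$. Condition on such a pilot.

Let $x_*,x_*'\in\mathcal N$ be nearest to $\ell_m,\ell_{m'}$. Every logit computed from $\hat A,\hat L,x_*,x_*'$ is within $\tau$ of the truth. Let $p_i$ be the mean of $Z_i$ given the design. With probability at least $1-n^{-4}$, every $f=f^{xy}$ satisfies
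$$\Big|\sum_if_{s_i}(Z_i-p_i)\Big|\le\Big(\Lambda\sum_if_{s_i}^2\Big)^{1/2},\qquad\sum_if_{s_i}^2\ge\frac{cn}M\|f\|_T^2-C\Lambda.$$
The first bound is Hoeffding's inequality given the design. The second is the Chernoff lower tail for bounded nonnegative variables. Both use a union bound over $\mathcal N^2$. The same bounds hold for $m'$, and a further union bound covers the at most $n^2$ ordered pairs.

**Step 4: survivors.** At $x=x_*$, the probabilities subtracted in (1) are at least $p_i$. Hence $x_*$ survives, and so does $x_*'$. A certificate therefore implies
$$\psi\ge\hat a_t^\top(x_*-x_*')-\tau>0.$$

Now let $x\in\mathcal X$ and $f=f^{xx_*}$. Whenever $f_{s_i}>0$, the true logit exceeds the logit in (1) by at least $f_{s_i}$. Both logits are bounded, so the probabilities differ by at least $cf_{s_i}$. Survival gives
$$c\sum_if_{s_i}^2\le2\Big(\Lambda\sum_if_{s_i}^2\Big)^{1/2},$$
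and hence $\|f\|_T\le C\xi_n$.

Put $v=A(\ell_m-x)$ and, for $x'\in\mathcal X'$, put $v'=A(x'-\ell_{m'})$. Then $(v-3\tau)_+\le f$, and likewise for $v'$. Therefore
$$\|(v-3\tau)_+\|_T+\|(v'-3\tau)_+\|_T\le C\xi_n,\qquad \hat a_t^\top(x-x')\ge\psi-v_t-v_t'-\tau.\tag{S2}$$

**Step 5: resolution.** We have $v\in\mathcal U$ and $\|v\|_\infty\le C$. The first bound in (S2) gives $v_t\le3\tau+C\sqrt T\xi_n$. It also gives $\|v_+\|_T\le C\varepsilon$, so $v_t\le C\omega_t(\varepsilon)$ after rescaling $v$ by a constant.

With a general factor, the vector $v-3\tau g/g_0\in\mathcal U$ has positive part at most $(v-3\tau)_+$. Hence $v_t\le C\{\varepsilon+\omega_t(\xi_n)\}$. The same bounds hold for $v_t'$, and the second part of (S2) proves (b). ∎

## S.3 Proof of Theorem 4.1

Constants here may also depend on $\beta$ and on the bounds for $T/M$. For functions on cells, write $\langle f,g\rangle_\lambda=\sum\lambda fg$. Steps 1 and 2 construct the weights $h$ for any frame satisfying (3).

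**Step 1: leading weights.** The program (2) is feasible, since $q=e_t$ is allowed. Its optimality conditions give $q_s=\kappa_{su}(a_s^\top y_u)_+$ for some $y_u\in\mathbb R^r$. The constraint $\sum_sq_sa_s=a_t$ says that $y_u$ maximizes the concave function
$$F_u(y)=2a_t^\top y-\sum_s\kappa_{su}(a_s^\top y)_+^2,\qquad\text{with}\quad F_u(y_u)=a_t^\top y_u=V_u^+.\tag{S3}$$
Since $\kappa_{su}\asymp1/(TM)$, applying (3) to $Ay_u$ gives
$$V_u^++c\|y_u\|\le C\sqrt{MV_u^+}.$$
Thus $V_u^+\le CM$ and $\|y_u\|\le CM$. By (S1), $J\succeq cI/T$, so $y_0=J^{-1}(\ell_m-\ell_{m'})$ also has norm at most $CM$.

For $u,w\in R$, define
$$h_0(s,m,w)=(a_s^\top y_m)_+,\quad h_0(s,m',w)=-(a_s^\top y_{m'})_+,\quad h_0(t,u,w)=(\ell_u-\ell_w)^\top y_0,$$
and set $h_0=0$ on all other cells. This function does not depend on the choice of representing frame. It satisfies $\|h_0\|_\lambda^2=V_+$ and $\|h_0\|_\infty\le CM$, and its support has probability $O(1/M)$.

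**Step 2: correction inside $R$.** A perturbation $(\dot A,\dot L)$ changes the logits to first order by
$$\dot\eta(s,u,w)=\dot a_s^\top(\ell_u-\ell_w)+a_s^\top(\dot\ell_u-\dot\ell_w).$$
It changes the gap by $\dot\psi=\dot\eta(t,m,m')$. The constraint in (2) and the definition of $y_0$ give
$$\langle h_0,\dot\eta\rangle_\lambda=\dot\psi+\mathrm{Rem}.$$
Here Rem collects the terms in $\dot a_s,\dot\ell_w$ from the cells $(s,m,w)$ and $(s,m',w)$, and the terms in $\dot\ell_u,\dot\ell_w$ from the cells $(t,u,w)$ inside $R$. Since $\lambda|h_0|\le C/(TM)$,
$$|\mathrm{Rem}|\le C\big(\|\dot A\|_F/\sqrt T+\|\dot L_R\|_F/\sqrt M\big).$$

Perturbations of the form $\dot a_s=-G^\top a_s$, $\dot\ell_u=G\ell_u+g$ have $\dot\eta=0$, and hence $\mathrm{Rem}=0$. By adding one, we may assume $\mathbf 1^\top\dot L_R=0$ and $L_R^\top\dot L_R=0$. The matrix $\dot AL_R^\top+A\dot L_R^\top$ is then row-centered, with orthogonal summands.

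Let $\dot\eta_R$ be the restriction of $\dot\eta$ to cells inside $R$. The identity $\sum_{u<w}(x_u-x_w)^2=|R|\|x\|^2$ for centered $x$ gives
$$\|\dot\eta_R\|_\lambda^2\ge\frac c{TM}\|\dot AL_R^\top+A\dot L_R^\top\|_F^2\ge c\Big(\frac{\|\dot A\|_F^2}T+\frac{\|\dot L_R\|_F^2}M\Big).\tag{S4}$$
So Rem is a linear functional of $\dot\eta_R$ with norm at most $C$.

Let $-k$ be its Riesz representer in the space of such restrictions. Then $\|k\|_\lambda\le C$, and (S4) gives $\|k\|_\infty\le C\sqrt M$. The weights $h=h_0+k$ satisfy
$$\langle h,\dot\eta\rangle_\lambda=\dot\psi\ \text{ for all perturbations},\qquad \mathbb E|h(X)|\le C,\qquad\|h\|_\infty\le CM.\tag{S5}$$
The correction vanishes on every cell involving $m$ or $m'$.

**Step 3: stability.** Consider two frames whose rows differ by $O(\varepsilon)$, and mark the second by tildes. We have $\|(\tilde A-A)y\|_\infty\le C\varepsilon\|Ay\|_T$. So if one frame satisfies (3) with $\beta$, the other eventually satisfies it with $\beta/2$. We claim that then
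$$|\tilde V_+-V_+|+\mathbb E(\tilde h_0-h_0)^2\le C\varepsilon M.\tag{S6}$$

For the task term, $\|\tilde J-J\|\le C\varepsilon/T$, so $\|\tilde y_0-y_0\|\le C\varepsilon M$. This suffices because the cells of task $t$ have probability $O(1/M)$.

For the model terms, $|\tilde F_u-F_u|\le C\varepsilon M$ on the ball $\|y\|\le CM$, which contains both maximizers. Hence $|\tilde V_u^+-V_u^+|$ and $F_u(y_u)-F_u(\tilde y_u)$ are at most $C\varepsilon M$. The scalar inequality
$$b_+^2\ge a_+^2+2a_+(b-a)+(b_+-a_+)^2$$
and stationarity of $y_u$ give
$$\sum_s\kappa_{su}\{(a_s^\top\tilde y_u)_+-(a_s^\top y_u)_+\}^2\le F_u(y_u)-F_u(\tilde y_u)\le C\varepsilon M.$$
Finally, replacing $a_s$ by $\tilde a_s$ changes the weights by $O(\varepsilon M)$ on a set of probability $O(1/M)$. This proves (S6). In particular, $\beta$-regularity of either frame eventually implies $\beta/2$-regularity of the other.

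**Step 4: part (a).** Use a frame from Lemma S.2 with $\epsilon=0$, and repeat Steps 1 and 2 without positive parts. Now $y_u=(\sum_s\kappa_{su}a_sa_s^\top)^{-1}a_t$ has norm $O(M)$ without appeal to (3). Put $V=V^0+V_m+V_{m'}=O(M)$.

The efficient variance is $V_{\rm eff}=\sup\{2\dot\psi-\|\dot\eta\|_\lambda^2\}$, with the supremum over all perturbations. By (S5),
$$V_{\rm eff}\le\|h\|_\lambda^2\le V+C\sqrt M.$$

Conversely, take $\dot a_t=y_0$, $\dot\ell_m=y_m$ and $\dot\ell_{m'}=-y_{m'}$, with all other rows zero. Then $\dot\psi=V$ and $\dot\eta=h_0+e$, where $|e|\le CM$. The function $e$ is supported on the cells $(t,m,\cdot)$, $(t,m',\cdot)$ and $(\cdot,m,m')$, which have total probability $O(M^{-2})$. Thus $\|e\|_\lambda\le C$ and $V_{\rm eff}\ge V-C\sqrt M$.

**Step 5: part (b).** Return to the weights of Step 1. Fix $b'>b$ and put $\delta=b'/\sqrt{nV_+}$. Define $\Theta^0=A^0L^{0\top}$ by changing three rows:
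$$a_t^0=a_t-\delta y_0,\qquad\ell_m^0=\ell_m-\delta y_m,\qquad\ell_{m'}^0=\ell_{m'}+\delta y_{m'}.$$
Each change is $O(\sqrt{M/n})$, so eventually $\Theta^0\in\mathcal P'$. Its gap is $\psi-\delta V_++O(M/n)$, which is eventually negative.

Obtain $\Theta^1$ from $\Theta^0$ by setting
$$\Theta^1_{sm}=a_s^{0\top}\ell_m-\delta(a_s^{0\top}y_m)_+,\qquad\Theta^1_{sm'}=a_s^{0\top}\ell_{m'}+\delta(a_s^{0\top}y_{m'})_+.$$
This lowers column $m$ and raises column $m'$. Lemma S.1(i) gives $P_{\Theta^1}(\phi=1)\le\alpha+o(1)$, even though $\Theta^1$ need not have rank $r$.

The logits of $\Theta$ and $\Theta^1$ differ by $\delta(h_0+e)$, where $e$ obeys the same bounds as in Step 4. These differences are uniformly $o(1)$, and $n\delta^2\|h_0+e\|_\lambda^2\to b'^2$. A second-order expansion and Lindeberg's theorem give
$$\log(dP_\Theta/dP_{\Theta^1})\Rightarrow N(\pm b'^2/2,\ b'^2),$$
with the plus sign under $\Theta$ and the minus sign under $\Theta^1$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(b'-z)$. Let $b'\downarrow b$.

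**Step 6: monotonicity and expansion in part (c).** For a fixed candidate, $S$ has nonnegative coefficients on wins of $m$ and nonpositive coefficients on wins of $m'$. It ignores their direct comparisons. Its coefficients and its regularity check use no outcome of either model. The survivor sets shrink when $m$ wins or $m'$ loses. Hence $\underline\psi$ is monotone.

Work on the events of Appendix S.2. Call a candidate *near* if $\|x-\ell_m\|+\|x'-\ell_{m'}\|\le C_2\varepsilon$, for a large constant $C_2$. Suppose the truth is $\beta/4$-regular, with logits $\eta$. For a near candidate, put
$$G=\tilde h(X)\{Y-\sigma(\tilde\eta(X))\}-h_0(X)\{Y-\sigma(\eta(X))\}.$$

Use the true frame minus the candidate frame as a perturbation at the candidate. Uniformly over cells,
$$\sigma(\eta)-\sigma(\tilde\eta)=\sigma'(\tilde\eta)\dot\eta+O(\varepsilon^2),\qquad\psi-\tilde\psi=\dot\psi+O(\varepsilon^2).$$
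Given the pilot, (S5) therefore yields $\mathbb EG=\psi-\tilde\psi+O(\varepsilon^2)$. Also $|G|\le CM$. By (S6) and the bound on $k$, we have $\mathbb EG^2\le C(\varepsilon M+1)$.

Define
$$S_*=\psi+\frac1{n_1}\sum_ih_0(X_i)\{Y_i-\sigma(\eta(X_i))\}-z\sqrt{V_+/n_1}.$$
Apply Bernstein's inequality with a union bound over $\mathcal N^2$. Uniformly over near candidates that pass the regularity check,
$$|S-S_*|=O_P\Big(\varepsilon^2+\sqrt{\frac{(\varepsilon M+1)\log n}n}+\frac{M\log n}n\Big)=o_P\big(\sqrt{M/n}\big).\tag{S7}$$
Since $V_+\asymp M$, $|h_0|\le CM$ and $n_1/n\to1$, Lindeberg's theorem gives $\sqrt{n/V_+}(S_*-\psi)\Rightarrow N(-z,1)$. In particular, $S_*-\psi=o_P(\tau)$.

**Step 7: coverage and attainment.** The near candidate $(x_*,x_*')$ survives, so
$$\underline\psi\le\max\{S(x_*,x_*'),\ \psi-\tau\}.\tag{S8}$$
If the truth is $\beta/4$-regular, (S7) and (S8) give $\Pr(\underline\psi>\psi)\le\alpha+o(1)$. If it is not, Step 3 shows that $(x_*,x_*')$ fails the check, so $\underline\psi<\psi$. Every sequence in $\mathcal P'$ splits into subsequences of these two kinds. This proves uniform coverage.

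Now suppose the truth is $\beta$-regular, so that all near candidates pass the check. For a survivor that is not near, (S2) and (3) give
$$\hat a_t^\top(x-x')-2\tau\ge\psi+\beta(\|v\|_T+\|v'\|_T)-C\varepsilon\ge\psi+\tau,$$
provided $C_2$ is large. With probability tending to one, such a survivor does not attain the minimum. Then (S7) and (S8) give $\underline\psi=S_*+o_P(\sqrt{M/n})$. ∎

## S.4 Proofs of Theorem 5.1 and Proposition 5.2

### S.4.1 Lower bounds

Negating scores and verdicts, and reversing all outcomes, exchanges $K$ with $M-K$ and preserves monotonicity. We may therefore assume $K\le M/2$.

**Step 1: the instance.** A packing argument gives
$$Q=\min\{\lfloor T/2\rfloor,\lceil c\Delta^{-(r-2)/2}\rceil\}$$
unit vectors $\zeta_s\in\mathbb R^{r-1}$ at mutual distance at least $2\sqrt\Delta$. These define $Q$ *specialist* tasks. Spread the other tasks evenly over the values $\zeta_s=\pm e_j/2$, $j\le r-1$. Every task has vector $a_s=(1,\zeta_s)$.

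Take $K$ *leaders* with vector $(\Delta,0)$ and $\lceil M/4\rceil$ *challengers* with vector $0$. Spread the other models evenly over $(-2,\pm e_j)$. Call the resulting matrix $\Theta$. On every task the leaders score $\Delta$, the challengers score $0$, and the rest score at most $-1$. Every $K$-gap is therefore $\Delta$.

For a specialist $t$, put $v^t_s=2\Delta-1+\zeta_t^\top\zeta_s$, so that $v^t\in\mathcal U$. For another specialist $s$, we have $\zeta_t^\top\zeta_s\le1-2\Delta$. For any remaining task, $\zeta_t^\top\zeta_s\le1/2$. Hence
$$(v^t)_+=2\Delta e_t.\tag{S9}$$

The vectors $(1,\pm e_j/2)$ span $\mathbb R^r$, and each occurs at least $cT$ times. The vectors $0$ and $(-2,\pm e_j)$ affinely span $\mathbb R^r$, and each occurs at least $cM$ times. So the centered matrix has $\sigma_r\ge\gamma_0\sqrt{TM}$, even after one task vector or model vector is changed. All rank-$r$ matrices used below have entries in $[-3,3]$ before centering, and thus belong to $\mathcal P$.

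We repeatedly use the following consequence of data processing. If an event has probability at least $0.9$ under one law and at most $0.1$ under another, the divergence between the laws is at least $0.8\log9>1$.

**Step 2: monotone procedures.** Fix a specialist $t$ and a challenger $m$, and let $E=\{D_t(m)=-1\}$. Then $P_\Theta(E)\ge0.9$. Under $\Theta+v^te_m^\top$, model $m$ is the unique best model on $t$, so $E$ has probability at most $0.1$.

The event $E$ is nonincreasing along $\preceq_m$. By Lemma S.1(i) and (S9), it also has probability at most $0.1$ under $\Theta+2\Delta e_te_m^\top$. Lemma S.1(ii) now gives
$$\mathbb E_\Theta N_{tm}\ge2/\Delta^2.$$

In the passive design, $\mathbb EN_{tm}\le C_0n/(TM)$, so $n\ge cTM/\Delta^2$. In any design, $\sum_{t,m}N_{tm}\le2n$. Summing over specialists and challengers gives $n\ge QM/(4\Delta^2)$.

**Step 3: all procedures.** Raising a challenger's score by $2\Delta$ on every task makes it the best model. Hence $\sum_s\mathbb E_\Theta N_{sm}\ge2/\Delta^2$ for each challenger, and $n\ge cM/\Delta^2$.

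For the dependence on $T$, give the leaders the vector $(1,0)$. Let $\lfloor T/2\rfloor$ tasks have vector $(\Delta,0)$, and spread the rest over $(1,\pm e_j/2)$. Each task of the first kind has $K$-gap $\Delta$. Negating its vector puts the leaders last on that task, and changes its logits by at most $6\Delta$. By the chain rule, each such task needs $c/\Delta^2$ expected comparisons. Thus $n\ge cT/\Delta^2$.

Steps 2 and 3 together give all four lower bounds.

**Step 4: Proposition 5.2.** In the instance of Step 1, let $m$ be a leader and $t$ a specialist. Put $\Theta'=\Theta-v^te_m^\top\in\mathcal P$. On task $t$, model $m$ scores $-\Delta$, below the other leaders and all the challengers.

By (S9), its score on every other task is at least $\Delta$. Let it lower each of these scores to $\Delta$. The data then follow $\Theta-2\Delta e_te_m^\top$. By Lemma S.1(ii) and Pinsker's inequality, this law is within $C\Delta\sqrt{n/(TM)}$ of $P_\Theta$ in total variation. Since $P_\Theta\{D_t(m)=1\}\ge0.9$, the proposition follows. ∎

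### S.4.2 Upper bounds

**Lemma S.3 (Anchors).** *Let $r\ge2$ and $0<\epsilon<1/2$, and let $b_1,\dots,b_T\in\mathbb R^r$ have norm at most $\rho$. There are $\mathcal A\subset[T]$ and weights $q_{ts}\ge0$ such that, for every $t$,*
$$|\mathcal A|\le C\epsilon^{-(r-2)/2}\log(1/\epsilon),\qquad\sum_{s\in\mathcal A}q_{ts}\le2,\qquad\Big\|b_t-\sum_{s\in\mathcal A}q_{ts}b_s\Big\|\le C\epsilon.$$

*Proof.* First take a finite set $P\subset[-1,1]^{r-1}$, with convex hull $H$ and nearest-point projection $\Pi$ onto $H$. Let $\mathcal Y$ be a $\sqrt\epsilon$-net of the sphere of radius $\sqrt{r-1}+1$, with $|\mathcal Y|\le C\epsilon^{-(r-2)/2}$.

For a unit vector $e$, let $x$ maximize $e^\top x$ over $H$. The ray from $x$ in direction $e$ meets the sphere at $y=x+\mu e$ with $\mu\ge1$. Choose $y'\in\mathcal Y$ within $\sqrt\epsilon$ of $y$, and put $x'=\Pi y'$. Since $(y'-x')^\top(x-x')\le0$,
$$\mu\,e^\top(x-x')\le(y-y')^\top(x-x')-\|x-x'\|^2\le\epsilon/4.$$
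Comparing support functions shows that every point of $H$ is within $\epsilon/4$ of the convex hull of $\Pi\mathcal Y$. By Carathéodory's theorem, that hull lies in the hull of at most $r|\mathcal Y|$ points of $P$.

Now give zero weights to every $b_t$ with $\|b_t\|_\infty\le\epsilon$. Classify the other vectors by the dyadic range of $\|b_t\|_\infty$, and by the index and sign of a largest coordinate. There are $O(\log(1/\epsilon))$ classes.

Within a class, the vectors $b_t/\|b_t\|_\infty$ lie on one face of the cube, so the first part applies to them. Multiply the resulting convex weights by $\|b_t\|_\infty/\|b_s\|_\infty\le2$. ∎

To resolve margin $\Delta$, it suffices to certify every gap of at least $\Delta$ while issuing no false pair certificate.

**Arbitrary verdicts.** Make the error in the pilot theorem smaller than $\Delta/4$, and certify the estimated gaps above $\Delta/2$. This takes $d/\Delta^2$ comparisons up to logarithms.

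**Passive monotone verdicts.** By Theorem 3.1(b), it suffices that $C(\varepsilon+\sqrt T\xi_n)<\Delta$. This takes $TM/\Delta^2$ comparisons up to logarithms.

**Adaptive monotone verdicts.** In Algorithm 3, the pilot for group $R$ reads the cells inside $R$ from the start of their sequences, regardless of what the other groups read. For $m,m'\notin R$, the anchors and weights therefore depend on no outcome of $m$ or $m'$. The score $\hat\theta^R_{tm}$ is nondecreasing in $m$'s wins against $w_0$ and uses no outcome of $m'$. The same holds with the two models exchanged. Hence the certificates are monotone.

We next check that the groups are good. Write $\Theta=A^\circ L^{\circ\top}$ with $L^{\circ\top}L^\circ=MI$. The vectors $(1,\ell_u^\circ)$ are bounded, and their outer products sum to $MI_{r+1}$. Their sum over a random group has mean $MI/3$ and entrywise variance $O(M)$.

By Chebyshev's inequality, all three group sums dominate $MI/4$ with probability $1-O(1/M)$. On this event, each group has $|R|\ge M/4$ and
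$$\min_{c'}\sum_{u\in R}(x^\top\ell_u^\circ-c')^2\ge M\|x\|^2/4\quad\text{for all }x.$$
Each group is therefore good.

By the pilot theorem and Lemma S.2, step 1 succeeds for all three groups with probability at least $0.99$, using $d/\epsilon^2$ comparisons up to logarithms. By Hoeffding's inequality, with probability at least $0.99$ every $\hat\eta_{su}$ is within $\epsilon$ of $\Theta_{su}-\Theta_{sw_0}$. On these events,
$$\big|\hat\theta^R_{tu}-(\Theta_{tu}-\Theta_{tw_0})\big|\le2\epsilon+2\rho\Big\|a_t-\sum_sq_{ts}a_s\Big\|\le C\epsilon<\Delta/4.$$
So no certificate is false, and every gap of at least $\Delta$ is certified.

Step 3 reads at most $CM|\mathcal A|\epsilon^{-2}\log(TM)$ entries per group, where
$$|\mathcal A|\le\min\{T,\ C\epsilon^{-(r-2)/2}\log(1/\epsilon)\}.$$
Adding the pilot cost gives the remaining entry of the table. ∎
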